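# Hessian-Free Policy Gradient Regret Saturates at $T^{5/9}$ in Infinite-Horizon Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dimension-free minimax regret of policy gradient methods that use neither Hessians nor importance sampling. For ergodic average reward Markov Decision Processes (MDPs) whose objective is gradient dominated and has $p$ Lipschitz derivatives, it is $\tilde\Theta(T^{(q+1)/(2q+1)})$ with $q=\min\{p,4\}$. The known $\tilde{\mathcal O}(T^{2/3})$ bound for Implicit Gradient Transport therefore improves to $\tilde{\mathcal O}(T^{3/5})$ under its own hypotheses, and to $\tilde{\mathcal O}(T^{5/9})$ with two more derivatives. Further smoothness does not help: we prove an $\Omega(T^{5/9})$ lower bound for analytic objectives, even though an $\varepsilon$-optimal policy for them can be found in $\varepsilon^{-2-o(1)}$ steps.

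## 1 INTRODUCTION

In average reward Reinforcement Learning, the learner follows a single trajectory and is judged by all the rewards it collects. When the state space is large, it typically searches a parametrized policy class with policy gradient updates.

Ganesh, Mondal and Aggarwal (2025), henceforth GMA, gave two such algorithms. One uses Hessian estimates and has regret $\tilde{\mathcal O}(\sqrt T)$. The other uses Implicit Gradient Transport (IGT), which replaces the Hessian by a gradient measured at a look-ahead parameter, and has regret $\tilde{\mathcal O}(T^{2/3})$. In stochastic optimization, extra smoothness permits a longer look-ahead, and the gap between the two approaches disappears in the limit. Here, however, the look-ahead policy must be executed, and its rewards count. This leads to the following question.

> *How far can the regret of Hessian-free policy gradient be reduced? Does enough smoothness bring it arbitrarily close to $\sqrt T$?*

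We show that the optimal exponents for $p=1,2,3,4,5,\dots$ are
$$\tfrac23,\quad \tfrac35,\quad \tfrac47,\quad \tfrac59,\quad \tfrac59,\ \dots$$

### 1.1 Related Works

| Result | Smoothness | Hessian-free | Regret |
|---|---|---|---|
| Bai et al. (2024) | $p=1$ | Yes | $\tilde{\mathcal O}(T^{3/4})$ |
| GMA, IGT | $p=2$ | Yes | $\tilde{\mathcal O}(T^{2/3})$ |
| GMA, Hessian-aided | smooth log-policy | No | $\tilde{\mathcal O}(\sqrt T)$ |
| **This paper** | $p=1,2,3$ | Yes | $\tilde\Theta(T^{(p+1)/(2p+1)})$ |
| **This paper** | $p\ge4$, or analytic | Yes | $\tilde\Theta(T^{5/9})$ |

*Table 1: Regret above the approximation floor. Remarks 1 and 2 compare the assumptions.*

**Gradient Transport:** IGT is due to Arnold et al. (2019), and its normalized form to Cutkosky and Mehta (2020). Fatkhullin et al. (2023) obtained sample complexity $\tilde{\mathcal O}(\varepsilon^{-5/2})$ with it in discounted MDPs, and our exponent $3/5$ is the regret counterpart of that rate. He (2024) used several extrapolated points to exploit higher smoothness when finding stationary points, an idea we adopt. These works do not charge for the objective value at the extrapolated points.

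**Lower Bounds:** Masiha et al. (2026) prove an $\Omega(\varepsilon^{-3})$ oracle bound under gradient domination with $p=1$. Paczolay et al. (2026) give lower bounds for finding stationary policies in a model that hides states and actions. Our construction uses the chain function of Carmon et al. (2021). It also uses the rare-revelation device and the smoothed progress indicator of Arjevani et al. (2023). Shamir (2013) showed a gap between optimization error and regret for bandit feedback.

**Other Routes to the Optimal Rate:** Importance sampling gives sample complexity $\tilde{\mathcal O}(\varepsilon^{-2})$ (Cesani et al., 2026). Natural actor-critic gives $\tilde{\mathcal O}(\sqrt T)$ regret by using compatible function approximation directly (Ganesh and Aggarwal, 2025). Both rely on information or structure beyond our setting.

### 1.2 Technical Novelty and Contributions

- **The curvature cost telescopes.** A look-ahead of length $\rho$ can lose order $\rho^2$ reward per step, which suggests a barrier at $T^{3/5}$. We show that this loss telescopes against the norm of the momentum. Mirroring the look-ahead cancels the odd-order terms, so only $\rho^4$ remains (Theorem 1).
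- **The quartic cost is unavoidable.** Standard hard instances block a long look-ahead with cutoff functions, whose higher derivatives are large. We instead build a quartic polynomial wall that is almost flat where the chain lives and expensive just outside. It is based on the classical device of repeated squaring (Theorem 2).
- **Two sources of the barrier.** For $p\ge5$, it disappears if only the final policy is judged, or if the dimension is fixed (Theorem 3).

## 2 SETUP

Consider a finite MDP with rewards in $[0,1]$. The policies $\pi_\theta$, $\theta\in\mathbb R^D$, are positive and continuously differentiable in $\theta$.

**Assumption 1.** The MDP is ergodic. For every $\theta$ and every initial state, the state distribution after $t_{\rm mix}$ steps of $\pi_\theta$ is within $1/4$ in total variation of the stationary distribution $d^{\pi_\theta}$.

Let $J(\theta)$ be the average reward of $\pi_\theta$, and let $V^\theta,Q^\theta$ be its differential value functions. With $J^*$ the optimal average reward, the regret is
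$$\mathrm{Reg}_T=\sum_{t<T}\big(J^*-r(s_t,a_t)\big).$$

**Definition 1.** At each step, an *on-policy first-order learner* chooses a parameter $\vartheta_t$ by any randomized rule based on its past observations. An action $a_t\sim\pi_{\vartheta_t}(\cdot|s_t)$ is then executed. The learner observes the state, the action, the reward, the probability $\pi_{\vartheta_t}(a_t|s_t)$ and the score $\nabla\log\pi_{\vartheta_t}(a_t|s_t)$. It has no other access to the parametrization.

This covers the IGT algorithm of GMA, momentum methods, and natural gradient methods built from sampled scores.

## 3 PROPOSED ALGORITHM

**Gradient Estimation:** Let $N=\lceil t_{\rm mix}\log_2T\rceil$. To draw a *sample* at $\theta$, run $\pi_\theta$ for $N$ steps from the current state and form
$$g=r(s_{N-1},a_{N-1})\sum_{t<N}\nabla\log\pi_\theta(a_t|s_t).$$
At accuracy level $\varepsilon$, replace $g$ by zero if $\|g\|>1/\varepsilon$. Such truncation is standard for heavy tails (see Cutkosky and Mehta, 2021).

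**Algorithm 1 (Mirrored Gradient Transport).** The inputs are $\theta=\theta_{\rm init}$, an order $q\le4$, and $\Lambda=C_0\log T$. For $\varepsilon=\frac12,\frac14,\dots$, perform the following *stage*. Stop when $T$ steps have elapsed.

1. Set $\rho=\varepsilon^{1/q}$, $\eta=\rho\varepsilon$, $\gamma=\eta\rho$ and $m=\lceil\rho/\varepsilon\rceil$.
2. Let $d$ be the mean of $\varepsilon^{-2}$ samples at $\theta$.
3. While $\|d\|>4\Lambda\varepsilon$:
   - Set $u=d/\|d\|$.
   - For $j\in\{\pm1,\pm2\}$, let $g_j$ be the mean of $m$ samples at $\theta+j\rho u$.
   - Update $d\leftarrow(1-\eta)d+\eta\big(\tfrac43g_1-\tfrac14g_2-\tfrac1{12}g_{-2}\big)$ and $\theta\leftarrow\theta+\gamma u$.

The weights come from the identity
$$\tfrac43f(1)-\tfrac14f(2)-\tfrac1{12}f(-2)=f(0)+f'(0),\tag{1}$$
which holds for polynomials of degree at most three. The estimate $g_{-1}$ is never used. Its policy is executed only to cancel odd-order terms in the regret.

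## 4 MAIN RESULTS

**Assumption 2.** For all $\theta$ and $s$, $\ \mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)\|^2\le G^2$.

**Assumption 3.** $J$ is $\max\{p,2\}$ times continuously differentiable, and $J,\nabla J,\dots,\nabla^pJ$ are $L$-Lipschitz in operator norm.

**Assumption 4.** There are $b,\kappa\ge0$ such that $J^*-J(\theta)\le b+\kappa\|\nabla J(\theta)\|$ whenever $J(\theta)\ge J(\theta_{\rm init})$.

**Remark 1.** The hypotheses of GMA's IGT theorem imply ours with $p=2$, $b=\sqrt{\epsilon_{\rm bias}}$ and $\kappa=G/\mu$. The lower derivatives are bounded because $J$ is bounded and its Hessian is Lipschitz. We impose Assumption 4 only on a superlevel set because, imposed everywhere, it makes every policy in the class $b$-optimal (Naskar et al., 2026).

**Theorem 1 (Upper bound).** *Let Assumptions 1–4 hold, let $q=\min\{p,4\}$, and let $C_0$ be large enough in terms of $G,L,t_{\rm mix}$. Then Algorithm 1 satisfies*
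$$\mathbb E[\mathrm{Reg}_T]\le Tb+\tilde{\mathcal O}\big(T^{(q+1)/(2q+1)}\big).$$
*The hidden factor depends only on $G,L,\kappa,t_{\rm mix}$ and powers of $\log T$.*

**Theorem 2 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. For $q\in\{1,2,3,4\}$ and all large $T$, there is a dimension $D\le T^C$ in which every on-policy first-order learner suffers*
$$\mathbb E[\mathrm{Reg}_T]\ge Tb+c\,T^{(q+1)/(2q+1)}$$
*on some instance with one state and six actions. The instance satisfies Assumptions 1–4 with $p=q$, $t_{\rm mix}=1$ and $G,L,\kappa\le C$. For $q=4$, it also satisfies $\|\nabla^kJ\|\le C^kk!$ everywhere, for every $k\ge1$.*

**Theorem 3 (Escaping the barrier).** *Let Assumptions 1–4 hold with $p\ge5$, and let constants also depend on $p$.*

*(a) Some on-policy first-order learner outputs, after $T$ steps, a parameter $\theta$ with $J^*-J(\theta)\le b+\tilde{\mathcal O}(T^{-p/(2p+1)})$ with probability at least $1-1/T$.*

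*(b) If constants may also depend on $D$, some such learner has expected regret at most $Tb+\tilde{\mathcal O}(T^{(p+1)/(2p+1)})$.*

**Remark 2.** Theorem 2 limits what follows from mixing, bounded gradient variance, smoothness of $J$ and gradient domination. These are the properties that drive GMA's analysis of IGT. It is not a lower bound under their full assumptions. The hard instances have growing dimension, and we do not impose their pointwise bounds on log-policy derivatives, Fisher non-degeneracy or compatibility.

### 4.1 Construction and Properties of the Hard Objective

Let $n=\lfloor T^{1/(2q+1)}\rfloor$ and $\alpha=n^{-q}$. Throughout, $n$ is sufficiently large, so that $n\le\alpha^2T\le2n$.

**The chain.** With $x_0=1$, define
$$F(x)=\frac12\sum_{i=1}^n(x_i-x_{i-1})^2+\sum_{i=1}^n\Upsilon(x_i),\qquad \Upsilon(x)=\frac{x^4}4-\frac{x^3}3+\frac1{12}.$$
Here $\Upsilon\ge0$, $\Upsilon(1)=0$ and $\Upsilon'(x)=x^2(x-1)$.

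The learner will have to discover the coordinates one at a time. By overshooting in $x_{i-1}$, it can amplify the partial derivative that reveals $x_i$. We cap this effect when $q\le3$ and charge for it when $q=4$.

**The wall for $q\le3$.** Fix a smooth $\ell$ with $0\le\ell'\le1$ that is the identity on $[-3,3]$ and has $\ell'=0$ outside $[-4,4]$. Fix a smooth, even, convex $W(x)$ that vanishes on $[-2,2]$, has $W'(3)\ge100$, and has $W''=2$ on $[3,\infty)$. Set $K=0$, so that the variable $y$ below is absent.

**The wall for $q=4$.** Let $\ell$ be the identity and $K=\lceil\log_2\log_2n\rceil$. For $y\in\mathbb R^K$, define
$$W(x,y)=n\sum_{l=1}^{K+1}(y_l-y_{l-1}^2)^2,\qquad y_0:=x/8,\quad y_{K+1}:=0.$$
For $|x|\le2$, repeated squaring makes $\min_yW$ negligible. For large $|x|$, this minimum is of order $nx^4$.

**The objective.** Let $\iota:[n]\to[M]$ be an injection, which will be hidden from the learner. Write $v=(z,y^1,\dots,y^n)\in\mathbb R^M\times(\mathbb R^K)^n$ and $x_i=z_{\iota(i)}$. Define
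$$U(v)=F\big(\ell(x_1),\dots,\ell(x_n)\big)+\sum_{i=1}^nW(x_i,y^i)+\sum_{j\notin\iota([n])}z_j^2 .$$
Finally, with $v=n\theta$, set
$$\Phi(\theta)=\frac\alpha nU(v),\qquad J(\theta)=\frac12+\frac18e^{-\Phi(\theta)},\qquad\theta_{\rm init}=0.\tag{2}$$

**Lemma 1.** *Let $0\le\nu\le1$.*

*(a) Each coordinate of $(x,y)$ has square at most $C(1+W)$, and $\ell(x)^2\le C(1+W/n)$. If $q=4$, each coordinate has square at most $C(1+\sqrt{W/n})$.*

*(b) If $\|\nabla_yW\|\le\nu$, then $x\,\partial_xW\ge W-C\nu$.*

*(c) If also $|x|\le2$ and $W\le n/256$, then $|\partial_xW|\le\nu+n^{-2}$.*

**Lemma 2.** *The following hold with constants independent of $M$.*

*(a) If $U\le n$, then $U\le1+Cn\|\nabla U\|$.*

*(b) We have $\|\nabla\Phi\|\le C(1+\Phi)$ and $\|\nabla^kJ\|\le C$ for $1\le k\le q+1$. If $q=4$, then $\|\nabla^kJ\|\le C^kk!$ for all $k\ge1$.*

*(c) If $\|v\|\ge n^4$, then $\Phi\ge n$.*

## 5 CONCLUSION

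Smoothness lowers the dimension-free regret of on-policy first-order learners to $T^{5/9}$ and no further, while their sample complexity keeps improving. The difference comes from having to execute the look-ahead policies. Whether the same barrier holds with uniformly bounded scores remains open.

---

## A Proof Outline

In the upper bounds, $C$ may depend on $G,L,\kappa,t_{\rm mix}$. In the lower bound it is absolute.

Within a stage, index the iterations by $k=0,1,\dots$. Write $e_k=d_k-\nabla J(\theta_k)$ and $H_k=\nabla^2J(\theta_k)$. Theorem 1 rests on two facts: the momentum tracks the gradient, and the curvature along it telescopes.

**Lemma 3.** *With probability at least $1-1/T$, every $d_k$ computed in every stage satisfies $\|e_k\|\le\Lambda\varepsilon$.*

**Lemma 4.** *If an iteration starts with $\|e_k\|\le\Lambda\varepsilon$, then*
$$-\rho^2u_k^\top H_ku_k\le\frac{\|d_k\|-\|d_{k+1}\|}{\varepsilon}+C\Lambda\varepsilon+Y_k,$$
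*where $Y_k$ has mean zero given the history before the iteration.*

For Theorem 2, we realize (2) by a policy class that reveals new chain coordinates at a rate proportional to the regret being paid. The MDP has one state and actions $(l,r)\in\{0,1,2\}\times\{0,1\}$. Action $(l,r)$ has *level* $l$ and reward $r$.

Let $\delta=n^{-C_1}$ for a large absolute integer $C_1\ge20$, and let $M=\delta^{-4}$. Call $\theta$ *$I$-quiet* if $\|v\|\ge2n^4$, or if $|x_i|<\delta$ for all $i>I$.

**Lemma 5.** *For each $\iota$ there is a policy class with the following properties.*

*(a) Its average reward is (2), and Assumption 2 holds with $G\le C$.*

*(b) Level 2 has probability $\delta$. Level 1 has probability $\lambda_1(\theta)\in[\alpha^2,\ \alpha(3\alpha+1-e^{-\Phi})]$.*

*(c) Fix $\theta$ and $I<n$. Among the injections for which $\theta$ is $I$-quiet, the probabilities and scores of level-0 actions depend only on $\iota(1),\dots,\iota(I)$. Those of level-1 actions depend only on $\iota(1),\dots,\iota(I+1)$.*

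## B Proofs of Lemmas 3 and 4 and Theorem 1

A stage starts only after the previous one has completed step 2. Hence $\varepsilon\ge1/(2\sqrt T)$, and there are $\mathcal O(\log T)$ stages.

**Proof of Lemma 3.** Expand $s\mapsto\nabla J(\theta_k+s\rho u_k)$ to degree $q-1$. The remainder is $\mathcal O(\rho^q)=\mathcal O(\varepsilon)$. By (1) and Lemma 6,
$$\tfrac43g_1-\tfrac14g_2-\tfrac1{12}g_{-2}=\nabla J(\theta_k)+\rho H_ku_k+\xi_k+\beta_k,\qquad\|\beta_k\|\le CN\varepsilon.\tag{3}$$
Here $\xi_k$ is the same weighted combination of the samples, each centered at its conditional mean. In particular, $\mathbb E[\|\xi_k\|^2\mid\text{past}]\le CN/m$. For $q=1$, (3) holds because $\rho H_ku_k$ is itself $\mathcal O(\varepsilon)$.

We also have $\nabla J(\theta_{k+1})=\nabla J(\theta_k)+\gamma H_ku_k+\mathcal O(\gamma^{\min\{q,2\}})$, and this remainder is $\mathcal O(\eta\varepsilon)$. Since $\gamma=\eta\rho$, the Hessian terms cancel:
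$$e_{k+1}=(1-\eta)e_k+\eta\xi_k+\mathcal O(\eta N\varepsilon).$$

Fix $k$ and unroll the recursion, including the samples of step 2. The bias terms total $\mathcal O(N\varepsilon)$. In the martingale part, each centered sample has weight $\mathcal O(\varepsilon^2)$ and norm at most $2/\varepsilon$. The conditional variances sum to $\mathcal O(N(\varepsilon^2+\eta/m))=\mathcal O(N\varepsilon^2)$.

Lemma 8 now gives $\|e_k\|\le C\varepsilon\log T$, except with probability $T^{-4}$. A union bound over stages and over $k\le T$ completes the proof. ∎

**Proof of Lemma 4.** By (3), $d_{k+1}=d_k+\eta w$, where $w=-e_k+\rho H_ku_k+\xi_k+\beta_k$. Concavity of the square root gives
$$\|d_{k+1}\|\le\|d_k\|+\eta\langle u_k,w\rangle+\frac{\eta^2\|w\|^2}{2\|d_k\|}.$$
Divide by $\varepsilon$ and use $\eta=\rho\varepsilon$. Since $\|d_k\|>4\Lambda\varepsilon$ and $\|w\|^2\le C(\Lambda^2\varepsilon^2+\rho^2+\|\xi_k\|^2)$, we obtain
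$$-\rho^2u_k^\top H_ku_k\le\frac{\|d_k\|-\|d_{k+1}\|}\varepsilon+\rho\langle u_k,\xi_k\rangle+C\big(\Lambda\varepsilon+\rho^4+\rho^2\|\xi_k\|^2\big).$$
We have $\rho^4\le\varepsilon$ because $q\le4$. The conditional mean of $\rho^2\|\xi_k\|^2$ is at most $CN\rho^2/m\le C\Lambda\varepsilon$. Collect the centered terms in $Y_k$. ∎

**Proof of Theorem 1.** Let $J^\circ=J^*-b$. By Lemma 7, it suffices to bound the expected total *cost*, where step $t$ costs
$$J^\circ-J(\vartheta_t)+C\|\vartheta_{t+1}-\vartheta_t\|.$$
All steps after a first violation of the bound in Lemma 3 contribute $\mathcal O(1)$ in expectation. We consider the run up to that time.

*Progress of the iterates.* Each iteration has $\langle\nabla J(\theta_k),u_k\rangle\ge3\Lambda\varepsilon$, so it increases $J$ by at least $2\gamma\Lambda\varepsilon$. Assumption 4 therefore applies at every iterate.

Each stage starts with $\|\nabla J\|\le10\Lambda\varepsilon$. This follows from the previous stage's stopping rule or, in the first stage, from $\Lambda\ge L$. Consequently,
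$$\|d_0\|\le11\Lambda\varepsilon,\qquad J^\circ-J(\theta_k)\le\Lambda\varepsilon(10\kappa-2\gamma k).\tag{4}$$

*Cost of a stage.* Step 2 costs $\tilde{\mathcal O}(1/\varepsilon)=\tilde{\mathcal O}(\sqrt T)$. The same bound covers an iteration interrupted at time $T$. For a complete iteration, symmetry gives
$$\frac14\sum_{j=\pm1,\pm2}J(\theta_k+j\rho u_k)=J(\theta_k)+\frac54\rho^2u_k^\top H_ku_k+\mathcal O\big(\rho^{\min\{p+1,4\}}\big),$$
and the remainder is $\mathcal O(\varepsilon)$. The executed parameter travels a distance $\mathcal O(\rho)=\mathcal O(m\varepsilon)$ per iteration.

Sum over the complete iterations, using Lemma 4 and (4). Whether an iteration is counted is known when it starts, so the terms $Y_k$ vanish in expectation. The remaining cost is at most
$$4mN\Big[C\Lambda+\Lambda\varepsilon\sum_k(C-2\gamma k)\Big].$$
The sum has at most $\min\{C/\gamma,\ T/(4mN)\}$ positive terms, and $m\varepsilon/\gamma\le2\varepsilon^{-1-1/q}$. Hence the expected cost of the stage is
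$$\tilde{\mathcal O}\big(\sqrt T+\min\{\varepsilon^{-1-1/q},\ \varepsilon T\}\big)=\tilde{\mathcal O}\big(T^{(q+1)/(2q+1)}\big).$$
Summing over the stages proves the theorem. ∎

## C Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $q\le3$, all claims follow from the definitions and convexity of $W$. Let $q=4$. Write $\Delta_l=y_l-y_{l-1}^2$ and $\Delta=\max_l|\Delta_l|$, so that $\Delta\le\sqrt{W/n}$.

(a) We have $y_{l-1}^2\le|y_l|+\Delta$. Backward induction from $y_{K+1}=0$ gives $|y_l|\le1+\sqrt\Delta$ for all $l\ge0$, which implies (a).

(b) The vector field $\sum_{l=0}^K2^ly_l\partial_{y_l}$ multiplies $\Delta_l$ by $2^l$. Therefore
$$x\,\partial_xW+\sum_{l=1}^K2^ly_l\,\partial_{y_l}W=2n\sum_l2^l\Delta_l^2\ge4W.$$
It remains to show that $\sum_{l=1}^K2^l|y_l|\le C+W$. Note that $2^{K+1}\le4\log_2n$.

If $\Delta\ge n^{-1/4}$, the sum is at most $4(1+\sqrt\Delta)\log_2n\le n\Delta^2\le W$.

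Otherwise, set $\omega_{K+1}=n^{-1/8}\ge2^{K+1}\Delta$ and $\omega_{l-1}=\sqrt{\omega_l}$. For $0\le t\le\omega\le1$ we have $\sqrt{\omega-t}\le\sqrt\omega-t/2$. Backward induction then gives $|y_l|\le\omega_l-(2^l-1)\Delta$. Since $\omega_l\le2^{-2^l/32}$, the sum is bounded by an absolute constant.

(c) Here $|y_0|\le1/4$ and $\Delta\le1/16$. Forward induction gives $|y_l|\le1/4$ and $|y_l-y_0^{2^l}|\le2\Delta$. Since $|y_0|^{2^K}\le n^{-2}$,
$$|\Delta_{K+1}|=y_K^2\le2n^{-4}+\Delta/2.$$
For $l\le K$, the identity $\partial_{y_l}W=2n(\Delta_l-2y_l\Delta_{l+1})$ gives $|\Delta_l|\le\Delta/2+\nu/(2n)$. Taking the maximum over $l$ yields $\Delta\le\nu/n+4n^{-4}$. The claim follows from $\partial_xW=-ny_0\Delta_1/2$. ∎

**Proof of Lemma 2(a).** Let $\nu=\|\nabla U\|$. Since $U\le n$, we may assume that $\nu$ is below a small absolute constant.

If $q\le3$, then $|\partial_iF|\le96$ on $[-4,4]^n$ while $W'(3)\ge100$. This forces $|x_i|<3$ for all $i$. So in every case $\ell$ acts as the identity. With $\sigma_i=\partial_xW(x_i,y^i)$ and $x_{n+1}:=x_n$, we have
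$$\big|x_{i-1}+x_{i+1}-2x_i-\Upsilon'(x_i)-\sigma_i\big|\le\nu.\tag{5}$$

*The walls exert almost no force.* Suppose the largest $|x_i|$ exceeds 2. At that index, $x_i(x_{i-1}+x_{i+1}-2x_i)\le0$. On the other hand, $x_i(\Upsilon'(x_i)+\sigma_i)\ge|x_i|^3-C\nu$ by Lemma 1(b). This contradicts (5).

Hence all $|x_i|\le2$. Then (5) gives $|\sigma_i|\le C$, and Lemma 1(b) gives $W(x_i,y^i)\le C$. Put $\nu'=\nu+n^{-2}$. Lemma 1(c), followed by Lemma 1(b), gives $|\sigma_i|\le\nu'$ and $W(x_i,y^i)\le C\nu'$.

*The chain has no front.* Applying (5) at a maximum shows that every $x_i\le1+C\nu'$. So $\Upsilon'(x_i)\le C\nu'$, and the slope $x_{i+1}-x_i$ increases by at most $C\nu'$ per index.

Suppose $i$ is the first index with $x_i<1/2$. If $x_i\le1/4$, the preceding slope is at most $-1/4$. Otherwise $\Upsilon'(x_i)\le-1/32$. In both cases $x_{i+1}-x_i\le-1/40$. For small $\nu'$, the slope then stays below $-1/80$ for 400 more indices, or until index $n$. The first option contradicts $|x_j|\le2$, and the second contradicts $x_{n+1}=x_n$.

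Thus all $x_i\ge1/2$. Applying (5) at a minimum now gives $x_i\ge1-C\nu'$ for all $i$. The coordinates outside the chain contribute at most $\nu^2/4$ to $U$. Therefore $U\le Cn\nu'\le1+Cn\nu$. ∎

**Proof of Lemma 2(b).** The function $U$ is a sum of terms involving at most two coordinates each, and each coordinate occurs in boundedly many terms. For $k\ge2$, the norm $\|\nabla^kU\|$ is therefore at most a constant times the largest such norm of a single term.

If $q\le3$, this gives $\|\nabla^k\Phi\|\le Cn^{k-q-1}\le C$ for $2\le k\le q+1$.

If $q=4$, let $R$ be the largest absolute value among the $x_i$ and $y^i_l$. Since $U/n=n^4\Phi$, Lemma 1(a) gives $1+R\le Cn(1+\Phi)^{1/4}$. For $k=2,3,4$,
$$\|\nabla^k\Phi\|\le n^{k-5}\cdot Cn(1+R)^{4-k}\le C(1+\Phi),$$
and all higher derivatives vanish.

In both cases, expand the inequality $\Phi\ge0$ at unit distance along $-\nabla\Phi$. This yields $\|\nabla\Phi\|\le C(1+\Phi)$. The chain rule then bounds $\|\nabla^ke^{-\Phi}\|$ by $C(1+\Phi)^ke^{-\Phi}\le C$ for $k\le q+1$.

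For $q=4$, $\Phi$ is a polynomial. For any real unit vector $u$ and complex $s$ with $|s|\le c$, the bounds above give $|\Phi(\theta+su)-\Phi(\theta)|\le1+\Phi(\theta)$. Hence $|e^{-\Phi(\theta+su)}|\le e$. Cauchy's estimate and polarization give $\|\nabla^kJ\|\le C^kk!$. ∎

**Proof of Lemma 2(c).** Lemma 1(a) gives $\|v\|^2\le C(K+1)(n+U)$. So $\|v\|\ge n^4$ implies $U\ge n^7$, and $\Phi\ge n^{-5}U\ge n$. ∎

## D Proofs of Lemma 5 and Theorem 2

**Proof of Lemma 5.** Expanding the squares in $F$ gives $U=U_\circ+\sum_{i=1}^nf_i$, where
$$U_\circ=\|z\|^2+\frac12+\frac n{12}+\sum_iW(0,y^i),\qquad f_i=-\ell(x_{i-1})\ell(x_i)+h_i(x_i,y^i).$$
The function $U_\circ$ does not depend on $\iota$. Each $h_i$ vanishes, together with its gradient, when $x_i=0$, because $W$ is even in $x$ and $\Upsilon'(0)=0$.

*Definition of the policy.* Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define
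$$\tau_i=\sum_{j\ge i}\chi(x_j^2/\delta^2-1)^2,\qquad\chi_i=\chi(\tau_i),\qquad\chi_0=1,$$
$$U_0=U_\circ+\sum_i\chi_if_i,\qquad U_1=U_\circ+\sum_i\chi_{i-1}f_i .$$
Thus $U_0$ keeps the chain up to its last active coordinate, and $U_1$ keeps one more link. With $\zeta=1-\chi(\|v\|^2/n^8-1)$, set
$$E_0=\zeta e^{-\alpha U_0/n},\qquad E_1=\zeta e^{-\alpha U_1/n},\qquad E_2=e^{-\Phi},\qquad Z_l=\frac{E_l-E_{l-1}}8,$$
where $E_{-1}=0$. The level probabilities are
$$\lambda_1=\alpha(2\alpha+1-E_0),\qquad\lambda_2=\delta,\qquad\lambda_0=1-\lambda_1-\lambda_2,$$
and the policy is
$$\pi_\theta(l,1)=\lambda_l/2+Z_l,\qquad\pi_\theta(l,0)=\lambda_l/2-Z_l.$$
Its mean reward is $\frac12+\frac18E_2$, as required by (2).

*Proof of (c).* Near an $I$-quiet point, either $\zeta$ vanishes identically, or all terms with $j>I$ vanish in every $\tau_i$. So, locally, $E_0$ involves only $\iota(1),\dots,\iota(I)$, and $E_1$ involves only $\iota(1),\dots,\iota(I+1)$.

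*Truncation errors.* Write $\mathcal O^*$ for bounds that hide a fixed power of $n$, independent of $C_1$ and $M$. Consider $\|v\|\le2n^4$. Let $i_0\le n+1$ be the first index with $\tau_{i_0}<1$. Then:

- For $i<i_0$, we have $\chi_i=1$ and $\nabla\chi_i=0$.
- For $i\ge i_0$, we have $|x_i|\le2\delta$ and $\|\nabla\chi_i\|\le C\sqrt{\tau_i}/\delta\le C/\delta$.
- For $i>i_0$, we have $f_i=\mathcal O^*(\delta^2)$ and $\nabla f_i=\mathcal O^*(\delta)$.
- If $i_0\le n$, both $|f_{i_0}|/\delta$ and $\|\nabla f_{i_0}\|$ are at most $C|\ell(x_{i_0-1})|+\mathcal O^*(\delta)$.

It follows that $U-U_1$ is $\mathcal O^*(\delta^2)$, with gradient $\mathcal O^*(\delta)$. Likewise $U-U_0$ is $\mathcal O^*(\delta)$, with gradient at most $C|\ell(x_{i_0-1})|+\mathcal O^*(\delta)$. By Lemma 1(a), $\ell(x_{i_0-1})^2\le C(1+\Phi/\alpha)$.

By Lemma 2(b,c), the function $(1-\zeta)e^{-\Phi}$ and its gradient are $\mathcal O(e^{-n/2})$ everywhere. Hence, for every $\theta$, with gradients now taken in $\theta$,
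$$|Z_2|+\|\nabla Z_2\|^2=\mathcal O^*(\delta^2),\qquad|Z_1|=\mathcal O^*(\delta),$$
$$\|\nabla Z_1\|^2\le C\alpha^2(1+\Phi/\alpha)e^{-2\Phi}+\mathcal O^*(\delta^2)\le C\alpha(\alpha+1-e^{-\Phi}).$$
The last step takes $C_1$ large and uses $\Phi e^{-\Phi}\le1-e^{-\Phi}$.

*Proof of (a) and (b).* For large $C_1$, we have $|E_0-e^{-\Phi}|\le\alpha$. Therefore
$$\alpha(\alpha+1-e^{-\Phi})\le\lambda_1\le\alpha(3\alpha+1-e^{-\Phi}),$$
which gives (b). These bounds also show that $|Z_l|\le\lambda_l/4$ for each $l$, so all action probabilities are positive. Finally, $\|\nabla E_0\|\le C$ and $\|\nabla\lambda_0\|=\|\nabla\lambda_1\|\le C\alpha$. Thus
$$\sum_a\frac{\|\nabla\pi_\theta(a)\|^2}{\pi_\theta(a)}\le C\sum_l\frac{\|\nabla\lambda_l\|^2+\|\nabla Z_l\|^2}{\lambda_l}\le C.\qquad∎$$

**Proof of Theorem 2.** Here $J^*=1$. Set $b=\frac38+\frac{\alpha}{8n}$, so that
$$J^*-J(\theta)-b=\tfrac18\big(1-e^{-\Phi}-\alpha/n\big).\tag{6}$$

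*The assumptions hold.* If $J(\theta)\ge J(0)$, then $U\le U(0)\le n$ and $\Phi\le1$. By Lemma 2(a), the right side of (6) is at most
$$\frac{\alpha(U-1)}{8n}\le C\alpha\|\nabla U\|\le C\|\nabla J\|.$$
This is Assumption 4. Lemmas 2(b) and 5(a) give the remaining properties, and $D=M+nK\le T^C$.

*The hidden coordinates cannot be guessed.* Draw $\iota$ uniformly at random. Let $I_t$ count the level-1 actions before step $t$. While $I_t<n/2$, call step $t$ *bad* if $\vartheta_t$ is not $I_t$-quiet or its action has level 2.

Condition on the learner's random seed, the history before $t$, the values $\iota(1),\dots,\iota(I_t)$, and the absence of earlier bad steps. Let $\mathcal B$ be the set of indices $j$ such that some earlier parameter had $\|v\|<2n^4$ and $|z_j|\ge\delta$. Each step contributes at most $4n^8/\delta^2$ indices to $\mathcal B$.

The conditioning excludes exactly those completions of $\iota$ whose remaining values meet $\mathcal B$. By Lemma 5(c), all other completions give the history the same probability. The conditional law is therefore uniform over them. So $\vartheta_t$ fails to be $I_t$-quiet with probability at most
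$$\frac{n\cdot4n^8/\delta^2}{M-n-4Tn^8/\delta^2}\le\delta .$$
A bad step thus occurs with total probability at most $2T\delta\le1/2$.

*Each discovery is paid for.* Let $\mathcal G$ be the set of steps $t$ such that $I_t<n/2$, no earlier step is bad, and $\vartheta_t$ is $I_t$-quiet. Membership in $\mathcal G$ is determined before $a_t$ is drawn. Hence
$$X:=\mathbb E\sum_{t\in\mathcal G}\lambda_1(\vartheta_t)=\mathbb E\,\#\{t\in\mathcal G:a_t\text{ has level }1\}.$$
Suppose no step is bad. Then either the count on the right is at least $n/2$, or $\mathcal G$ contains all $T$ steps and the sum on the left is at least $\alpha^2T\ge n$. Adding the two expressions for $X$ gives $2X\ge n/4$.

For $t\in\mathcal G$, either $\Phi\ge n$, or more than $n/2$ chain coordinates satisfy $\Upsilon(x_i)\ge1/13$. In both cases $1-e^{-\Phi}\ge\alpha/30$. Lemma 5(b) then gives $\lambda_1\le91\alpha(1-e^{-\Phi})$. By (6) and $\Phi\ge0$,
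$$\mathbb E[\mathrm{Reg}_T]-Tb\ge\frac18\Big(\frac{X}{91\alpha}-\frac{T\alpha}n\Big)\ge\frac1{8\alpha}\Big(\frac n{728}-2\Big)\ge c\,n^{q+1}.$$
Some $\iota$ attains at least this average. Since $n=\lfloor T^{1/(2q+1)}\rfloor$, the theorem follows. ∎

## E Proof of Theorem 3

(a) Run Algorithm 1 with $q=p$. Replace (1) by the interpolation formula for $f(0)+f'(0)$ on $p$ fixed nodes, which is exact for degree less than $p$. The proofs of Lemma 3 and (4) do not use $q\le4$, so both still hold.

If some stage performs $5\kappa/\gamma$ iterations, then $J\ge J^\circ$ from that point on. Otherwise each stage lasts $\tilde{\mathcal O}(\varepsilon^{-2-1/p})$ steps. The stage running at time $T$ then has $\varepsilon=\tilde{\mathcal O}(T^{-p/(2p+1)})$, and (4) applies to the current iterate.

(b) Keep the stages and the stopping rule, with $\rho=\varepsilon^{1/p}$, $\gamma=\varepsilon$ and $\Lambda=C\log^2T$. We compute $d$ without any look-ahead, using the determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011).

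Split the iterations into runs of length $\lfloor\rho/\gamma\rfloor$. In a run starting at $\bar\theta$, let $\varphi(\theta)$ list the monomials of degree less than $p$ in $(\theta-\bar\theta)/\rho$. By Taylor's theorem, $\nabla J=B\varphi+\mathcal O(\varepsilon)$ during the run, for a fixed matrix $B$ with $\|B\|\le C$.

A *measurement* averages $\varepsilon^{-2}$ samples at the current iterate. By Lemmas 6 and 8, with probability at least $1-1/T$, all measurements have error $\mathcal O(\varepsilon\log T)$. Let $(\varphi_i,g_i)$ be the measurements made so far in the run, and let $\Sigma=\varepsilon^2I+\sum_i\varphi_i\varphi_i^\top$. At each iterate, proceed as follows.

- If $\varphi^\top\Sigma^{-1}\varphi>1$, take a measurement and use it as $d$. This at least doubles $\det\Sigma$, so it happens $\mathcal O(\log T)$ times per run.
- Otherwise use $d=\sum_iw_ig_i$ with $w_i=\varphi_i^\top\Sigma^{-1}\varphi$. Then $\sum_iw_i^2\le1$ and $\|\varphi-\sum_iw_i\varphi_i\|=\varepsilon^2\|\Sigma^{-1}\varphi\|\le\varepsilon$.

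In both cases $\|d-\nabla J\|\le\Lambda\varepsilon$, so (4) holds. Only the first $\mathcal O(1/\rho)$ runs of a stage can have $J<J^\circ$. Their steps contribute $\tilde{\mathcal O}(\min\{\varepsilon^{-1-1/p},\varepsilon T\})$ to the sum of the gaps $J^\circ-J(\vartheta_t)$.

Each iteration raises $J$ by at least $\gamma\varepsilon$. The path length of a stage is therefore at most $1/\varepsilon\le2\sqrt T$. Lemma 7 and a sum over stages finish the proof. ∎

## F Auxiliary Lemmas

By Assumption 1, the state distribution after $t$ steps of $\pi_\theta$ is within $4\cdot2^{-t/t_{\rm mix}}$ of $d^{\pi_\theta}$ in $\ell_1$. By Assumption 2, $\sum_a\|\nabla\pi_\theta(a|s)\|\le G$.

**Lemma 6.** *Let $\varepsilon\ge1/T$. From any initial state, a truncated sample at $\theta$ has second moment at most $G^2N$ and bias at most $CN\varepsilon$.*

*Proof.* The scores are martingale differences, so $\mathbb E\|g\|^2\le G^2N$. Truncation therefore changes the mean by at most $G^2N\varepsilon$.

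Define
$$\psi_l(s)=\sum_a\nabla\pi_\theta(a|s)\big(\mathbb E[r(s_l,a_l)\mid s_0=s,a_0=a]-J(\theta)\big).$$
Then $\|\psi_l\|\le8G\,2^{-l/t_{\rm mix}}$. Before truncation, $\mathbb Eg=\sum_{t<N}\mathbb E\,\psi_{N-1-t}(s_t)$. The policy gradient theorem (Sutton et al., 1999) gives $\nabla J=\sum_{l\ge0}\mathbb E_{s\sim d^{\pi_\theta}}\psi_l(s)$. Comparing the two sums term by term bounds their difference by $CG(N+t_{\rm mix})2^{-N/t_{\rm mix}}\le CN/T$. ∎

The next lemma is a version of the stability argument used by GMA.

**Lemma 7.** *For every learner,*
$$\mathbb E\sum_{t<T}\big(J(\vartheta_t)-r(s_t,a_t)\big)\le C+C\,\mathbb E\sum_{t<T-1}\|\vartheta_{t+1}-\vartheta_t\|.$$

*Proof.* Mixing bounds $V^\theta$ and $Q^\theta$ by $\mathcal O(t_{\rm mix})$. Let $P^\theta$ be the state transition matrix of $\pi_\theta$. Up to an additive constant, the Bellman equations give
$$(I-P^\theta)(V^\theta-V^{\theta'})=\sum_a\big(\pi_\theta(a|\cdot)-\pi_{\theta'}(a|\cdot)\big)Q^{\theta'}(\cdot,a).$$
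Summing powers of $P^\theta$ shows that $V^\theta-V^{\theta'}$ has span $\mathcal O(Gt_{\rm mix}^2\|\theta-\theta'\|)$. Shift each $V^\theta$ to vanish at one fixed state. It is then bounded and Lipschitz in $\theta$. The $t$-th summand on the left has expectation $\mathbb E[V^{\vartheta_t}(s_{t+1})-V^{\vartheta_t}(s_t)]$, and summation by parts proves the claim. ∎

**Lemma 8** (Pinelis, 1994, Theorem 3.4, in Bernstein form). *Suppose a Hilbert-space martingale starts at zero, has increments of norm at most $a$, and has conditional second moments of its increments summing to at most $\sigma^2$. Then its norm ever exceeds $x$ with probability at most $2\exp\big(-x^2/(2\sigma^2+2ax/3)\big)$.*
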